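# On the Limits of Kronecker-Free Bounds for Mixed and Componentwise Condition Numbers of the Moore–Penrose Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cucker, Diao and Wei expressed the mixed and componentwise condition numbers $m_\dagger$ and $c_\dagger$ of the Moore–Penrose inverse of a full column rank $m\times n$ matrix through Kronecker products. They also gave simpler upper bounds without such products. We show that these bounds are at most $(1+\sqrt{m-1})\,m_\dagger$ and $c_\dagger^2+c_\dagger$, respectively. We then prove lower bounds for all deterministic formulas, of any length, built from matrix products, pseudoinverses, entrywise and spectral functions, and the usual norms. In the worst case, every upper bound of this kind for $c_\dagger$ is of order at least $c_\dagger^2$, already for $24\times16$ matrices. Every such bound for $m_\dagger$ loses a factor of order $\sqrt m$ in the worst case, provided $n/m$ is bounded away from $0$ and $1$.

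## 1 Introduction

### 1.1 General considerations

Mixed and componentwise condition numbers, in the terminology of Gohberg and Koltracht [9], describe the effect of small relative changes in the individual entries of the data. For the inverse of a square matrix, Rohn [13] showed that they can be read off from $|A^{-1}||A||A^{-1}|$.

For the Moore–Penrose inverse, the exact expressions of Cucker, Diao and Wei [5] involve the absolute value of an $mn\times mn$ matrix formed from Kronecker products. Those authors therefore also supplied upper bounds that use only matrices of ordinary size.

This leaves two questions. How much can these bounds lose? And could a better formula of the same kind lose less, or even be exact, as Rohn's is? We bound the loss, and then show that its order cannot be reduced by such formulas.

### 1.2 Main definitions and results

Unless stated otherwise, $m>n>1$ and $A=(a_{jk})\in\mathbb R^{m\times n}$ has rank $n$. Absolute values, quotients and inequalities of matrices are taken entrywise. Put
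$$X=A^\dagger,\qquad C=(A^{\mathrm T}A)^{-1}=XX^{\mathrm T},\qquad P=AX,\qquad Q=\mathrm{Id}-P .$$
Thus $Q$ is the orthogonal projection onto the null space of $X$. The derivative of $A\mapsto A^\dagger$ is
$$E\longmapsto -XEX+CE^{\mathrm T}Q. \tag{1}$$
Define the $n\times m$ matrices $N=N(A)$ and $U=U(A)$ by
$$N_{il}=\sum_{j,k}|a_{jk}|\,\bigl|X_{ij}X_{kl}-C_{ik}Q_{jl}\bigr|,\qquad U=|X||A||X|+|C||A^{\mathrm T}||Q|. \tag{2}$$
Written entry by entry, [5, Theorem 4.1 and Corollary 4.3] state that
$$m_\dagger(A)=\frac{\|N\|_{\max}}{\|X\|_{\max}}\le m^{\rm up}(A):=\frac{\|U\|_{\max}}{\|X\|_{\max}},\qquad 
c_\dagger(A)=\Bigl\|\frac NX\Bigr\|_{\max}\le c^{\rm up}(A):=\Bigl\|\frac UX\Bigr\|_{\max}.$$
We read $0/0$ as $0$ and $x/0$ as $\infty$ for $x>0$. When $c_\dagger(A)$ is finite, this gives the same value as the convention of [5].

**Theorem 1.1** *For every $A\in\mathbb R^{m\times n}$ of rank $n$,*

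(a) $m^{\rm up}(A)\le(1+\sqrt{m-1})\,m_\dagger(A)$,

(b) $c^{\rm up}(A)\le c_\dagger(A)^2+c_\dagger(A)$.

To compare these bounds with others, we must say what a formula without Kronecker products is.

**Definition 1.2** *Fix $m>n>1$. A* Kronecker-free formula *$F$ is a deterministic procedure that builds a finite list of matrices, each with both dimensions in $\{1,m,n\}$, and returns a scalar $F(A)$ from the list. Initially the list holds $A$, the identity matrices and the all-ones matrices. Each step appends one of the following, where $M,M',M_1,\dots,M_r$ are already in the list.*

(i) *$MM'$, $M^{\mathrm T}$, $M^\dagger$, or the matrix function $f(M)$ for symmetric $M$ and any $f:\mathbb R\to\mathbb R$.*

(ii) *Any real function of the singular values of $M$.*

(iii) *The result of applying any $f:\mathbb R^r\to\mathbb R$ entrywise to matrices $M_1,\dots,M_r$ of equal size.*

(iv) *The vector obtained by applying any one symmetric function to each row of $M$.*

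*A formula* with at most $s$ selections *may also, at most $s$ times in each run, append*

(v) *a coordinate vector of $\mathbb R^m$ or $\mathbb R^n$.*

*The choice of each step, and of when to stop, may depend arbitrarily on the scalars and vectors already in the list.*

Sums, absolute values, Hadamard products and quotients, thresholding, traces and diagonal scaling by computed vectors are all available. So are the $1$-, $2$-, $\infty$-, Frobenius and max norms. In particular, $m^{\rm up}$ and $c^{\rm up}$ (where finite) are Kronecker-free with no selections. A selection lets the formula examine one row or column separately, for example one in which $U$ is largest. There is no limit on the length of a formula.

Our main results are the next two theorems.

**Theorem 1.3** *Let $F$ be a Kronecker-free formula with at most $s$ selections such that $F(A)\ge m_\dagger(A)$ for all $A\in\mathbb R^{m\times n}$ of rank $n$. Then*
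$$\sup_A\frac{F(A)}{m_\dagger(A)}\ \ge\ \frac14\sqrt{\frac{\min\{n,\,2(m-n)\}}{s+1}}-1 .$$

For example, let $m=2n$ and $s=0$. No Kronecker-free bound has a worst-case factor below $\sqrt{m/32}-1$, and $m^{\rm up}$ guarantees $1+\sqrt{m-1}$.

**Theorem 1.4** *There is an absolute constant $\gamma>0$ with the following property. Let $n\ge16(s+1)$ and $m-n\ge8(s+1)$. There are matrices $B_\tau\in\mathbb R^{m\times n}$ of rank $n$, defined for small $\tau>0$, with $c_\dagger(B_\tau)$ finite and tending to $\infty$ as $\tau\to0$, such that*
$$F(B_\tau)\ge\gamma\,c_\dagger(B_\tau)^2$$
*for every Kronecker-free formula $F$ with at most $s$ selections that satisfies $F\ge c_\dagger$ wherever $c_\dagger$ is finite.*

Hence, without selections, no Kronecker-free formula approximates $c_\dagger$ within any constant factor on $24\times16$ matrices. The matrices used for this size have pseudoinverses without zero entries, so the conclusion does not depend on a convention for division by zero.

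The obstruction is that (2) couples four indices $i,j,k,l$, whereas a matrix product couples three. Section 2 defines a *twist* of matrices that no formula detects, adapting ideas from graph isomorphism testing [4, 7, 11]. Section 3 constructs matrices for which the twist turns cancellation in (2) into addition. Section 4 treats full row rank and shows what more selections or randomness can achieve. Section 5 gives an example and discusses earlier work.

## 2 Preliminaries

We will use the following consequence of the Penrose equations. If $y,z$ are nonzero vectors, $\sigma\ne0$, $y^{\mathrm T}Y=0$ and $Yz=0$, then
$$(Y+\sigma yz^{\mathrm T})^\dagger=Y^\dagger+\frac{zy^{\mathrm T}}{\sigma\|y\|_2^2\|z\|_2^2}. \tag{3}$$

### 2.1 Cells and symbols

Let $q=2^d$ with $d\ge1$, and let $V=\mathbb F_2^d$ with its standard dot product. Consider the subspaces
$$\mathsf I=V\times V\times0,\qquad \mathsf L=V\times0\times V$$
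of $V^3$ and, for each nonzero $v\in V$, the subspaces
$$\mathsf J_v=\{(\mu,\epsilon v,\delta v):\mu\cdot v=0\},\qquad \mathsf K_v=\{(\mu,\epsilon v,\delta v):\mu\cdot v=\epsilon+\delta\},$$
where $\mu\in V$ and $\epsilon,\delta\in\mathbb F_2$. We call these subspaces, together with $\{0\}$, the *types*. Their sizes are $|\mathsf I|=|\mathsf L|=q^2$ and $|\mathsf J_v|=|\mathsf K_v|=2q$.

Put $T_v=\{(\mu,0,0):\mu\cdot v=0\}$. An element of a type either lies in $V\times0\times0$ or lies in one of the sets below. In the latter case it belongs to exactly the two types indicated.
$$\begin{array}{ll}
S^1_v=\{(\mu,v,0):\mu\cdot v=0\}&\quad \mathsf I,\ \mathsf J_v\\
S^2_v=\{(\mu,v,0):\mu\cdot v=1\}&\quad \mathsf I,\ \mathsf K_v\\
S^3_v=\{(\mu,0,v):\mu\cdot v=0\}&\quad \mathsf L,\ \mathsf J_v\\
S^4_v=\{(\mu,0,v):\mu\cdot v=1\}&\quad \mathsf L,\ \mathsf K_v\\
Z_v=\{(\mu,v,v):\mu\cdot v=0\}&\quad \mathsf J_v,\ \mathsf K_v
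\end{array}$$
Each of these sets is a coset of $T_v$, and $\mathsf J_v\cap\mathsf K_v=T_v\cup Z_v$.

A *cell of type $H$* is a set of $|H|$ coordinates labelled by the characters $g:H\to\{\pm1\}$. The vectors
$$\varphi_\xi=|H|^{-1/2}\,(g(\xi))_g,\qquad\xi\in H,$$
form an orthonormal basis on that cell. A *layout* of $\mathbb R^p$ is a partition of its coordinates into cells. Cells of type $\{0\}$ are called *singletons*.

Given layouts for its rows and columns, a matrix $M$ is *admissible* if its block between any two cells, of types $H$ and $H'$, has the form
$$\sum_{\xi\in H\cap H'}\lambda_\xi\,\varphi_\xi\varphi_\xi'^{\,\mathrm T}. \tag{4}$$
Here $\varphi_\xi$ and $\varphi'_\xi$ are the basis vectors of the row cell and the column cell. By Fourier inversion on $H\cap H'$, it is equivalent to require that
$$\text{the $(g,h)$ entry of the block equals } f\bigl(gh|_{H\cap H'}\bigr) \tag{5}$$
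for some real function $f$ on the characters of $H\cap H'$.

The *symbol* of $M$ at $\xi$ is the matrix of the coefficients $\lambda_\xi$. Its rows and columns are indexed by the cells whose types contain $\xi$. In the bases $\varphi_\xi$, an admissible matrix is the direct sum of its symbols. Products, transposes, pseudoinverses and matrix functions of admissible matrices are therefore admissible, and can be computed symbol by symbol.

### 2.2 The twist

For a given layout, let $O$ be the symmetric orthogonal matrix that negates $\varphi_\xi$ for $\xi\in Z_v$ in every cell of type $\mathsf K_v$, for every $v$, and fixes all other basis vectors. The *twist* of an admissible matrix $M$ is
$$M^\theta=OMO',$$
where $O$ and $O'$ belong to the row and column layouts.

Only the types $\mathsf J_v$ and $\mathsf K_v$ meet $Z_v$, and between two cells of type $\mathsf K_v$ the two signs cancel. So the twist changes only the blocks between a cell of type $\mathsf J_v$ and a cell of type $\mathsf K_v$, in either order. There it multiplies $\lambda_\xi$ by $\theta_v(\xi)$, where
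$$\theta_v(\mu,\epsilon v,\epsilon v)=(-1)^\epsilon$$
is a character of $\mathsf J_v\cap\mathsf K_v$. In terms of (5), it replaces $f(\chi)$ by $f(\theta_v\chi)$. The twist is thus both an orthogonal equivalence and a rearrangement of entries.

**Lemma 2.1** *Let $A\in\mathbb R^{m\times n}$ be admissible and let $F$ be a Kronecker-free formula. If every coordinate that $F$ selects on input $A$ is a singleton, then $F(A^\theta)=F(A)$.*

*Proof.* Regard $\mathbb R^1$ as a singleton, so that each of the three distinct dimensions $1,m,n$ has one layout. The admissible vectors are those that are constant on cells. They are fixed by the twist, as are all scalars.

We show by induction that every matrix $M$ in the run on $A$ is admissible, and that the corresponding matrix in the run on $A^\theta$ is $M^\theta$. This holds for the initial list. If it holds so far, the two runs contain identical scalars and vectors, so they choose the same next step.

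Steps (i) preserve admissibility and commute with $M\mapsto OMO'$. Steps (ii) give equal scalars, because the twist preserves singular values.

Steps (iii) preserve the form (5). They commute with the twist because the substitution $\chi\mapsto\theta_v\chi$ does not depend on the matrix.

For steps (iv), note that as $h$ runs over the characters of $H'$, the restriction $gh|_{H\cap H'}$ runs over all characters of $H\cap H'$, each $|H'|/|H\cap H'|$ times. The multiset of entries in a row of $M$ therefore depends only on the cell of that row, and is unchanged by the twist. Both runs produce the same vector, and it is constant on cells.

In a step (v), the selected vector is constant on cells by hypothesis. This completes the induction, and the two outputs are equal. □

**Lemma 2.2** *Let $A_+\in\mathbb R^{m_0\times n_0}$ be admissible of rank $n_0$, and let $A_-=A_+^\theta$. Suppose that $n\ge(s+1)n_0$ and $m-n\ge(s+1)(m_0-n_0)$. Form $B_+\in\mathbb R^{m\times n}$ by appending zero rows to*
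$$\operatorname{diag}(A_+,\dots,A_+,\mathrm{Id}),$$
*with $s+1$ copies of $A_+$ and a possibly empty identity block. For every Kronecker-free formula $F$ with at most $s$ selections, there is a matrix $B_-$, obtained by replacing one copy of $A_+$ by $A_-$, such that*
$$F(B_-)=F(B_+),\qquad\|B_-^\dagger\|_{\max}=\|B_+^\dagger\|_{\max}.$$

*Proof.* Run $F$ on $B_+$. Some copy of $A_+$ has none of its rows or columns selected. Keep the cells of that copy and make every other coordinate a singleton. Then $B_+$ is admissible, and $B_-=B_+^\theta$ has the required form. Lemma 2.1 gives the first equality. The second holds because $B_-^\dagger=(B_+^\dagger)^\theta$ is a rearrangement of $B_+^\dagger$. □

By (2), $N(B_\pm)$ is block diagonal with zero columns appended. Its blocks are the matrices $N(A_+)$ or $N(A_-)$ of the copies, and $\mathrm{Id}$. The pseudoinverse $B_\pm^\dagger$ has the corresponding form.

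### 2.3 A sum that detects the twist

Let $\mathcal J$ be a union of cells, one of each type $\mathsf J_v$, and define $\mathcal K$ likewise. Each has $2q(q-1)$ coordinates. We also write $\mathsf I$ and $\mathsf L$ for single cells of those types.

Define admissible matrices $R_1,R_2,R_3,R_4$, indexed respectively by
$$\mathsf I\times\mathcal J,\qquad\mathsf I\times\mathcal K,\qquad\mathsf L\times\mathcal J,\qquad\mathsf L\times\mathcal K.$$
In the block of $R_a$ belonging to $v$, the coefficient $\lambda_\xi$ is $1$ for $\xi\in S^a_v$ and $0$ otherwise.

Let $W_+$ be indexed by $\mathcal J\times\mathcal K$. Its blocks $\mathsf J_v\times\mathsf K_v$ have all coefficients equal to $1$, and its other blocks are zero. Put $W_-=W_+^\theta$.

For coordinates $i$ of $\mathsf I$ and $l$ of $\mathsf L$, define $b(i,l)\in V$ by
$$i(\mu,0,0)\,l(\mu,0,0)=(-1)^{\mu\cdot b(i,l)}\qquad(\mu\in V).$$
Every element of $V$ occurs as some $b(i,l)$. Set
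$$\Delta_\pm(i,l)=\sum_{j\in\mathcal J,\ k\in\mathcal K}|W_\pm(j,k)|\,\bigl|R_1(i,j)R_4(l,k)-R_2(i,k)R_3(l,j)\bigr| .$$

**Lemma 2.3** *We have*
$$\Delta_+(i,l)=\begin{cases}0,&b(i,l)=0,\\ 1/q,&b(i,l)\ne0,\end{cases}\qquad\qquad
\Delta_-(i,l)=\begin{cases}(q-1)/q,&b(i,l)=0,\\ 0,&b(i,l)\ne0.\end{cases}$$

*Proof.* We compute the contribution of the block $\mathsf J_v\times\mathsf K_v$. Choose $\nu\in V$ with $\nu\cdot v=1$. Write $g\sim h$ if the characters $g$ and $h$ agree on $T_v$, and let $[g\sim h]$ be the indicator of this relation. Then $\sum_{\xi\in T_v}g(\xi)h(\xi)=(q/2)[g\sim h]$. With $\rho=(8q)^{-1/2}$, formula (4) gives
$$\begin{aligned}
R_1(i,j)&=\rho\,[i\sim j]\,(ij)(0,v,0),& R_2(i,k)&=\rho\,[i\sim k]\,(ik)(\nu,v,0),\\
R_3(l,j)&=\rho\,[l\sim j]\,(lj)(0,0,v),& R_4(l,k)&=\rho\,[l\sim k]\,(lk)(\nu,0,v),
\end{aligned}$$
and
$$W_\pm(j,k)=\tfrac14\,[j\sim k]\,\bigl(1\pm(jk)(0,v,v)\bigr).$$

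A pair $(j,k)$ can contribute only if $i\sim j\sim k\sim l$ and $(jk)(0,v,v)=\pm1$, the sign being that of $W_\pm$. Write $b=b(i,l)$. The condition $i\sim l$ means that $b\in\{0,v\}$.

When it holds, there are exactly eight such pairs. Indeed, $j$ is prescribed on $T_v$, which has index $4$ in $\mathsf J_v$. Then $k$ is prescribed on $T_v\cup Z_v$, which has index $2$ in $\mathsf K_v$.

For each of these pairs $W_\pm(j,k)=1/2$. The two numbers $R_1(i,j)R_4(l,k)$ and $R_2(i,k)R_3(l,j)$ have modulus $\rho^2$, and their product has sign
$$(il)(\nu,0,0)\,(jk)(0,v,v)=\pm(-1)^{\nu\cdot b}.$$
The block contributes $0$ if this sign is positive, and $8\cdot\frac12\cdot2\rho^2=1/q$ if it is negative. For $W_+$ the sign is negative exactly when $b=v$. For $W_-$ it is negative exactly when $b=0$. Summing over the $q-1$ nonzero vectors $v$ proves the lemma. □

## 3 Moore–Penrose inverse

### 3.1 Accuracy of the known bounds

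*Proof of Theorem 1.1.* Let $G^{jk}$ be the $n\times m$ matrix with $(i,l)$ entry $X_{ij}X_{kl}-C_{ik}Q_{jl}$. We have $XP=X$, $XQ=0$, $QP=0$ and $Q^2=Q$. So the $(i,l)$ entries of $G^{jk}P$ and $G^{jk}Q$ are $X_{ij}X_{kl}$ and $-C_{ik}Q_{jl}$. Hence
$$U=\sum_{j,k}|a_{jk}|\bigl(|G^{jk}P|+|G^{jk}Q|\bigr)\le N\,(|P|+|Q|). \tag{6}$$
The matrix $|P|+|Q|$ has diagonal entries $1$ and off-diagonal entries $2|P_{jl}|$. Since
$$\sum_{j\ne l}P_{jl}^2=P_{ll}-P_{ll}^2\le\tfrac14,$$
its column sums are at most $1+\sqrt{m-1}$. This proves (a).

For (b), we may assume that $c=c_\dagger(A)$ is finite, so that $N\le c|X|$. From $CA^{\mathrm T}=X$ we obtain
$$\sum_ka_{jk}\,(X_{ij}X_{kl}-C_{ik}Q_{jl})=X_{ij}(P-Q)_{jl}.$$
Taking absolute values and summing over $j$ gives $|X||P-Q|\le N$. Also $|P|+|Q|\le\mathrm{Id}+|P-Q|$. By (6),
$$U\le c|X|+c|X||P-Q|\le c|X|+cN\le(c+c^2)|X| .\qquad\square$$

### 3.2 The mixed condition number

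**Proposition 3.1** *Let $q\ge2$ be a power of two, $m_0=6q^2-4q$ and $n_0=4q^2-2q$. There are admissible matrices $A_+(\eta,t)\in\mathbb R^{m_0\times n_0}$ of rank $n_0$ such that, with $A_-=A_+^\theta$,*
$$\lim_{\eta\to0^+}\ \lim_{t\to\infty}\ \frac{\|N(A_-)\|_{\max}}{\max\{1,\|N(A_+)\|_{\max}\}}=q-1 .$$

*Proof.* We prescribe the pseudoinverse. For $\eta,t>0$ put $\beta=(1+\eta^2)/\eta^3$ and
$$X_\pm=\begin{bmatrix}
\eta^{-1}R_1&0&\mathrm{Id}-R_1R_1^{\mathrm T}&\beta R_2\\
t^{-1}W_\pm^{\mathrm T}&R_4^{\mathrm T}&0&\eta R_2^{\mathrm T}R_2\\
R_3&-\eta\,\mathrm{Id}&0&R_4
\end{bmatrix}.$$
The block rows are indexed by $\mathsf I,\mathcal K,\mathsf L$ and the block columns by $\mathcal J,\mathsf L,\mathsf I,\mathcal K$. This is an admissible $n_0\times m_0$ matrix, and $X_-=X_+^\theta$. Outside $V\times0\times0$ its symbols are as follows.
$$\begin{array}{c|c|c|c}
\xi\text{ in}&\text{rows}&\text{columns}&\text{symbol}\\ \hline
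S^1_v&\mathsf I&\mathsf J_v,\mathsf I&\begin{bmatrix}\eta^{-1}&0\end{bmatrix}\\
S^2_v&\mathsf I,\mathsf K_v&\mathsf I,\mathsf K_v&\begin{bmatrix}1&\beta\\0&\eta\end{bmatrix}\\
S^3_v&\mathsf L&\mathsf J_v,\mathsf L&\begin{bmatrix}1&-\eta\end{bmatrix}\\
S^4_v&\mathsf K_v,\mathsf L&\mathsf L,\mathsf K_v&\begin{bmatrix}1&0\\-\eta&1\end{bmatrix}\\
Z_v&\mathsf K_v&\mathsf J_v,\mathsf K_v&\begin{bmatrix}\pm t^{-1}&0\end{bmatrix}
\end{array}$$
At $\xi=(\mu,0,0)$, each row of the symbol has exactly one nonzero entry. Row $\mathsf I$ has $1$ in column $\mathsf I$, and row $\mathsf L$ has $-\eta$ in column $\mathsf L$. Each row $\mathsf K_v$ with $\mu\cdot v=0$ has $t^{-1}$ in column $\mathsf J_v$.

Every symbol has full row rank. So $A_\pm=X_\pm^\dagger$ has rank $n_0$, its pseudoinverse is $X_\pm$, and $A_-=A_+^\theta$. Taking pseudoinverses of the symbols shows that $A_\pm$ is a matrix independent of $t$, plus $tW_\pm$ in the position $\mathcal J\times\mathcal K$.

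The symbols also give the columns of $C=X_\pm X_\pm^{\mathrm T}$ indexed by $\mathcal K$:
$$C_{\mathsf I\mathcal K}=\frac{1+\eta^2}{\eta^2}R_2,\qquad C_{\mathcal K\mathcal K}=t^{-2}W_\pm^{\mathrm T}W_\pm+R_4^{\mathrm T}R_4+\eta^2R_2^{\mathrm T}R_2,\qquad C_{\mathsf L\mathcal K}=-\eta R_4 .$$
The null space of a symbol involves a column $\mathsf J_v$ only when $\xi\in S^3_v$, and then it is spanned by $(\eta,1)^{\mathrm T}$. The rows of $Q$ indexed by $\mathcal J$ are therefore
$$\frac1{1+\eta^2}\begin{bmatrix}\eta^2R_3^{\mathrm T}R_3&\eta R_3^{\mathrm T}&0&0\end{bmatrix}.$$

Fix $\eta$ and let $t\to\infty$. Then $X_\pm$ and $C$ converge to matrices $\bar X$ and $\bar C$, while $Q$ does not depend on $t$. By (2), $t^{-1}N(A_\pm)$ converges to the matrix
$$\Lambda_\pm(i,l)=\sum_{j\in\mathcal J,\ k\in\mathcal K}|W_\pm(j,k)|\,\bigl|\bar X_{ij}\bar X_{kl}-\bar C_{ik}Q_{jl}\bigr| .$$
We estimate its entries as $\eta\to0$, with $q$ fixed.

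- If $i$ is in $\mathsf I$ and $l$ is in $\mathsf L$, the two products are $\eta^{-1}R_1(i,j)R_4(l,k)$ and $\eta^{-1}R_2(i,k)R_3(l,j)$. Thus $\Lambda_\pm(i,l)=\eta^{-1}\Delta_\pm(i,l)$.
- If $i$ is in $\mathsf I$ and $l$ is not in $\mathsf L$, then $\bar X_{ij}=\mathcal O(\eta^{-1})$, $\bar X_{kl}=\mathcal O(\eta)$, $\bar C_{ik}=\mathcal O(\eta^{-2})$ and $Q_{jl}=\mathcal O(\eta^2)$. Thus $\Lambda_\pm(i,l)=\mathcal O(1)$.
- If $i$ is not in $\mathsf I$, all four factors are $\mathcal O(1)$, and so is $\Lambda_\pm(i,l)$.

By Lemma 2.3, for all small $\eta$,
$$\|\Lambda_+\|_{\max}=\frac1{q\eta},\qquad\|\Lambda_-\|_{\max}=\frac{q-1}{q\eta}.$$
The proposition follows. □

*Proof of Theorem 1.3.* Let $x=\sqrt{\min\{n,2(m-n)\}/(s+1)}$. If $x<4$ there is nothing to prove. Otherwise let $q$ be the largest power of two with $q\le x/2$. Then $q\ge2$ and $q>x/4$. Moreover,
$$(s+1)(4q^2-2q)\le n,\qquad(s+1)(2q^2-2q)\le m-n.$$
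So Lemma 2.2 applies to the matrices of Proposition 3.1. Since $F(B_+)=F(B_-)\ge m_\dagger(B_-)$, it gives
$$\frac{F(B_+)}{m_\dagger(B_+)}\ge\frac{m_\dagger(B_-)}{m_\dagger(B_+)}=\frac{\|N(B_-)\|_{\max}}{\|N(B_+)\|_{\max}}\ge\frac{\|N(A_-)\|_{\max}}{\max\{1,\|N(A_+)\|_{\max}\}}.$$
The supremum in the theorem is therefore at least $q-1>x/4-1$. □

### 3.3 The componentwise condition number

Here the smallest case $q=2$ suffices. We arrange for $A^\dagger$ to be small exactly at the positions where $\Delta_+$ vanishes.

**Proposition 3.2** *For small $\tau>0$ there are admissible matrices $A_+(\tau)$ and $A_-(\tau)=A_+(\tau)^\theta$ in $\mathbb R^{24\times16}$, of rank $16$, whose pseudoinverses have no zero entry and which satisfy*
$$c_\dagger(A_+)=\Theta(\tau^{-1}),\qquad c_\dagger(A_-)=2\tau^{-2}+\mathcal O(\tau^{-1})\qquad(\tau\to0).$$

*Proof.* Let $d=1$. There are four nonzero types $\mathsf I,\mathsf J,\mathsf K,\mathsf L$, each of size $4$. We write elements of $V^3$ as binary words, and use a prime for a second cell of the same type.

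Let $X_\pm$ have row cells $\mathsf I,\mathsf K,\mathsf K',\mathsf L$, column cells $\mathsf J,\mathsf J',\mathsf L,\mathsf I,\mathsf K,\mathsf K'$, and the following symbols.
$$\begin{array}{c|c|c|c}
\xi&\text{rows}&\text{columns}&\text{symbol}\\ \hline
000&\mathsf I,\mathsf K,\mathsf K',\mathsf L&\mathsf J,\mathsf J',\mathsf L,\mathsf I,\mathsf K,\mathsf K'&
\begin{bmatrix}0&0&1&0&0&0\\1+\tau&1-\tau&0&1&0&1\\1-\tau&1+\tau&0&1&0&1\\0&0&1&0&1&1\end{bmatrix}\\
011&\mathsf K,\mathsf K'&\mathsf J,\mathsf J',\mathsf K,\mathsf K'&\begin{bmatrix}\pm\tau&\mp\tau&1&0\\\mp\tau&\pm\tau&1&0\end{bmatrix}\\
010&\mathsf I&\mathsf J,\mathsf J',\mathsf I&\begin{bmatrix}1&1&0\end{bmatrix}\\
110&\mathsf I,\mathsf K,\mathsf K'&\mathsf I,\mathsf K,\mathsf K'&\begin{bmatrix}1&3&3\\0&1&0\\0&0&1\end{bmatrix}\\
001&\mathsf L&\mathsf J,\mathsf J',\mathsf L&\begin{bmatrix}1&1&-1\end{bmatrix}\\
101&\mathsf K,\mathsf K',\mathsf L&\mathsf L,\mathsf K,\mathsf K'&\begin{bmatrix}1&1&0\\1&0&1\\1&0&0\end{bmatrix}\\
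100&\mathsf I,\mathsf L&\mathsf L,\mathsf I&\begin{bmatrix}\tau-1&0\\0&1\end{bmatrix}
\end{array}$$
Then $X_-=X_+^\theta$, and for $0<\tau<1$ every symbol has full row rank. Put $A_\pm=X_\pm^\dagger$.

*The entries of $X_\pm$.* By (4), each entry of a block is one quarter of a signed sum of that block's coefficients. At $\tau=0$ all coefficients are integers, and their sums, block by block, are
$$\begin{bmatrix}1&1&0&1&3&3\\1&1&1&1&3&1\\1&1&1&1&1&3\\1&1&1&1&1&1\end{bmatrix}.$$
All are odd except in the block $\mathsf I\times\mathsf L$. Outside that block, every entry of $X_\pm$ therefore has modulus at least $1/4-\mathcal O(\tau)$. Inside it,
$$(X_\pm)_{il}=\begin{cases}\tau/4,&b(i,l)=0,\\(2-\tau)/4,&b(i,l)=1.\end{cases} \tag{7}$$

*The entries of $A_\pm$.* The symbols at $000$ and $011$ have the form in (3), with $y=e_{\mathsf K}-e_{\mathsf K'}$, $z=e_{\mathsf J}-e_{\mathsf J'}$, and $Y$ independent of $\tau$. The values of $\sigma$ are $\tau$ and $\pm\tau$, respectively. The other symbols have bounded pseudoinverses as $\tau\to0$. Hence $A_\pm$ is a bounded matrix plus
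$$\frac1{4\tau}\begin{bmatrix}W_\pm&-W_\pm\\-W_\pm&W_\pm\end{bmatrix}$$
in the rows $\mathsf J,\mathsf J'$ and the columns $\mathsf K,\mathsf K'$.

*The entries of $N(A_\pm)$.* Write $X=X_\pm$. In the symbol at $000$, row $\mathsf I$ is $e_{\mathsf L}^{\mathrm T}$, and it is orthogonal to rows $\mathsf K$ and $\mathsf K'$. So at $000$ the symbol of $Q$ has a zero column $\mathsf L$, and the symbol of $C$ vanishes at $(\mathsf I,\mathsf K)$ and $(\mathsf I,\mathsf K')$. Together with the symbols at $010$, $101$, $110$ and $001$, this gives
$$X_{\mathsf I\mathsf J}=R_1,\qquad X_{\mathsf K\mathsf L}=R_4^{\mathrm T},\qquad C_{\mathsf I\mathsf K}=3R_2,\qquad Q_{\mathsf J\mathsf L}=\tfrac13R_3^{\mathrm T}.$$
The same identities hold with $\mathsf J'$ in place of $\mathsf J$ and $\mathsf K'$ in place of $\mathsf K$.

The matrices $X$, $C$ and $Q$ stay bounded as $\tau\to0$. By (2), every entry of $N(A_\pm)$ is $\mathcal O(\tau^{-1})$, and on $\mathsf I\times\mathsf L$
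$$N(A_\pm)_{il}=\tau^{-1}\Delta_\pm(i,l)+\mathcal O(1). \tag{8}$$

It follows that $N(A_\pm)_{il}/|X_{il}|=\mathcal O(\tau^{-1})$, except possibly at the positions of $\mathsf I\times\mathsf L$ with $b(i,l)=0$. At those positions Lemma 2.3 gives $\Delta_+=0$ and $\Delta_-=1/2$. By (7) and (8), the quotient there is $\mathcal O(\tau^{-1})$ for $A_+$ and $2\tau^{-2}+\mathcal O(\tau^{-1})$ for $A_-$. Finally, at the positions with $b(i,l)=1$ the quotient for $A_+$ is $\tau^{-1}+\mathcal O(1)$. □

*Proof of Theorem 1.4.* By Proposition 3.2 there is an absolute constant $\gamma>0$ such that $c_\dagger(A_-)\ge\gamma\,c_\dagger(A_+)^2$ and $c_\dagger(A_+)\ge1$ for all small $\tau$. Let $B_\tau$ be the matrix $B_+$ that Lemma 2.2 builds from $A_+(\tau)$. It does not depend on $F$.

By the block structure, $c_\dagger(B_\tau)=c_\dagger(A_+)$, which is finite and tends to $\infty$. Likewise $c_\dagger(A_-)\le c_\dagger(B_-)<\infty$. Therefore
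$$F(B_\tau)=F(B_-)\ge c_\dagger(A_-)\ge\gamma\,c_\dagger(B_\tau)^2.\qquad\square$$

## 4 Full row rank, selections and randomization

Since $(A^{\mathrm T})^\dagger=(A^\dagger)^{\mathrm T}$, both condition numbers are invariant under transposition. For $A$ of full row rank, the bounds of [5, Corollary 6.2] are $m^{\rm up}(A^{\mathrm T})$ and $c^{\rm up}(A^{\mathrm T})$. Transposition is an allowed step in a formula, so we obtain the following.

**Corollary 4.1** *Theorems 1.1, 1.3 and 1.4 hold for matrices of full row rank, with the roles of $m$ and $n$ exchanged.*

We return to full column rank. The next proposition shows that the lower bounds need both the limit on selections and determinism. Part (b) is an application of Indyk's Cauchy estimator for $1$-norms [12].

**Proposition 4.2** (a) *A Kronecker-free formula with $n$ selections can compute $N(A)$ exactly.*

(b) *Let $0<\varepsilon,\delta<1$, and let $r\ge32\varepsilon^{-2}\ln(2mn/\delta)$ be odd. Evaluate (1) at $r$ independent matrices $E=(a_{jk}\zeta_{jk})$, where the $\zeta_{jk}$ are independent standard Cauchy variables. Let $\tilde N$ be the entrywise median of the absolute values of the results. Then, with probability at least $1-\delta$,*
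$$(1-\varepsilon)N\le\tilde N\le(1+\varepsilon)N.$$

*Proof.* (a) Select $e_1,\dots,e_n\in\mathbb R^n$. By (2),
$$N=\sum_{i,k=1}^ne_ie_k^{\mathrm T}\,|A^{\mathrm T}|\,\bigl|X^{\mathrm T}e_ie_k^{\mathrm T}X-(e_i^{\mathrm T}Ce_k)\,Q\bigr| .$$

(b) By the stability of the Cauchy law, the $(i,l)$ entry of (1) is distributed as $N_{il}\zeta$ with $\zeta$ standard Cauchy. The function $\Pr(|\zeta|\le x)=\frac2\pi\arctan x$ equals $1/2$ at $x=1$ and has derivative at least $1/8$ on $[0,2]$. By Hoeffding's inequality, a given median is outside the stated range with probability at most $2\exp(-r\varepsilon^2/32)$. A union bound over the $mn$ entries finishes the proof. □

**Remark 1** For $m\ge2n$, Theorems 1.3 and 1.4 and part (a) show that $\Theta(n)$ selections are necessary and sufficient to approximate either condition number within a fixed factor. By contrast, once $X$ is known, each evaluation of (1) in part (b) costs only $\mathcal O(mn^2)$ operations.

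**Remark 2** Our lower bounds are worst-case statements about the formulas of Definition 1.2, and are not bounds on running time. That definition has no step for reshaping, or for factors that depend on the order of the coordinates, such as the Cholesky factor. When $n/m$ tends to $0$ or to $1$, Theorems 1.1(a) and 1.3 do not match, and we leave the best factor in those ranges open.

## 5 An example and comparisons with previous work

### 5.1 The constant in Theorem 1.1(a)

For the particular bound $m^{\rm up}$, three columns suffice to show that $1+\sqrt{m-1}$ cannot be replaced by any number below $\sqrt{m-2}$.

**Example 1** Let $m\ge4$ and define $y,z\in\mathbb R^{m-2}$ by
$$y+z=e_1,\qquad y-z=(m-2)^{-1/2}(1,\dots,1)^{\mathrm T}.$$
Both right-hand sides are unit vectors, so $y^{\mathrm T}z=0$. For $\eta,\tau>0$ put $\omega=2+\eta^2\|z\|_2^2$ and $\lambda=\omega/(\eta\|y\|_2^2)$. Let $A=X^\dagger$, where
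$$X=\begin{bmatrix}1&1&\lambda y^{\mathrm T}-\eta z^{\mathrm T}\\ \tau&-\tau&y^{\mathrm T}\\-\tau&\tau&y^{\mathrm T}\end{bmatrix}.$$
By (3), $A$ is a matrix independent of $\tau$, plus entries $\pm1/(4\tau)$ at the four positions with $j\in\{1,2\}$ and $k\in\{2,3\}$.

The row space of $X$ has the orthogonal basis $(1,-1,0)$, $(0,0,y^{\mathrm T})$, $(1,1,-\eta z^{\mathrm T})$. For the above $j$ and $k$ it follows that
$$C_{1k}=\omega/\eta,\qquad Q_{j,l+2}=\eta z_l/\omega,\qquad Q_{j1}=Q_{j2}=\tfrac12-\omega^{-1}=\mathcal O(\eta^2).$$
Let $\tau\to0$ and then $\eta\to0$. The last two rows of $\tau N$ and $\tau U$ tend to zero. Their first rows tend to $(0,0,|y-z|^{\mathrm T})$ and $(0,0,|y|^{\mathrm T}+|z|^{\mathrm T})$, whose max norms are $(m-2)^{-1/2}$ and $1$. Hence
$$m^{\rm up}(A)/m_\dagger(A)\to\sqrt{m-2}.$$

### 5.2 Earlier work

Bounds that estimate the two terms of (1) separately were used for least squares by Björck [2]. Cucker, Diao and Wei [5] found the exact expressions and, for least squares and underdetermined systems, compared them numerically with such bounds. The same pairing of an exact expression with a simpler bound appears in later work, for instance on rank-structured matrices [1] and on other generalized inverses [14]. We know of no earlier worst-case guarantee for $m^{\rm up}$ or $c^{\rm up}$.

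Demmel and Higham [6] used the orthogonality of two perturbation terms to show that their bound for underdetermined systems is attainable within a factor depending on the dimension. Inequality (6) rests on the same idea. Grcar [10] showed that a published bound for indefinite least squares can be a large overestimate. His result concerns a particular bound, whereas Theorems 1.3 and 1.4 cover a whole class.

Definition 1.2 extends the language MATLANG of Brijder, Geerts, Van den Bussche and Weerwag [3], who showed that it cannot express the existence of a four-clique in a graph. Geerts [8] proved that MATLANG distinguishes exactly the graphs distinguished by the two-dimensional Weisfeiler–Leman algorithm. Lemma 2.1 is an invariance statement of this kind, proved directly so as to cover pseudoinverses and selections.

For $q=2$, our twist is a version of the Cai–Fürer–Immerman construction [4] on the complete graph with four vertices. Structures with cells of size four are studied in [7]. For general $q$, the admissible matrices are closely related to the quasiregular coherent configurations of [11].

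Those works show that certain structures cannot be told apart. For condition numbers, the indistinguishable objects must also differ by a large factor, and their parts must arise together as $A$, $A^\dagger$, $(A^{\mathrm T}A)^{-1}$ and $\mathrm{Id}-AA^\dagger$. Lemma 2.3 provides a gap of $q-1$ on $\mathcal O(q^2)$ coordinates, which is the order allowed by Theorem 1.1(a). Propositions 3.1 and 3.2 provide the matrices.
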